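# The Exact Multiplicity of Confidence Diagrams for Contextual Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence diagram for $n$ language models draws an arrow from one model to another when the first is significantly better at every one of $m$ prompts. We ask how many independent tests such a diagram amounts to in the worst case. As $n,m\to\infty$ at arbitrary rates, the answer is
$$M(n,m)=\frac{n^2}{4}\Big\{2\Phi\Big(\frac{\log m}{\sqrt{\log n}}\Big)-1\Big\}.$$
Precisely, in the Gaussian limit the largest probability of a false arrow at critical value $t$ is $1-\Phi(t)^{M(n,m)}+o(1)$. The upper bound holds under arbitrary correlation across prompts, and the multiplicity saturates at $n^2/4$ even for a continuum of prompts. The constant $1/4$ comes from a theorem on triangles in dense graphs, and the least favourable scores are built from Ruzsa–Szemerédi graphs. For the contextual Bradley–Terry–Luce model this gives a closed-form critical value that is valid and cannot be lowered in general. With polynomially many independent prompts, the score gap that the resulting diagram needs is within a factor $1.113$ of the best possible for any procedure.

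## 1 Introduction

The relative quality of language models depends on the prompt. Wang et al. (2024) therefore order the models partially, placing $i$ above $j$ when $i$ has the higher score at every prompt of a domain. They report the relations supported by the data as a Hasse diagram, called a confidence diagram. Its critical value is a bootstrap quantile of the largest estimation error over pairs and prompts, so it grows with the richness of the domain.

This calibration is sufficient for coverage, but it leaves open how large the critical value must be. An arrow is false as soon as the order fails at one prompt. By the intersection–union principle (Berger, 1982), a Bonferroni correction for the $n(n-1)$ ordered pairs is therefore enough. That count is still not exact. Score differences add around triangles, so not all pairs can be in their worst position at once, and pairs that fail at the same prompt share their noise. We determine the exact count.

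### 1.1 Motivating Examples

Suppose each score is observed with independent standard normal noise. Draw an arrow when the standardized difference exceeds $t$ at every prompt, and write $Q=1-\Phi$.

**Example 1.1 (All models tied).** A false arrow requires a large error at all $m$ prompts. Its probability is at most $n^2Q(t)^m$, so the global null is far from least favourable.

**Example 1.2 (One uninformative prompt).** Let all models tie at one prompt and be widely separated, in a common order, elsewhere. Then $\binom n2$ pairs each err with probability about $Q(t)$. But such an error requires one of only $n$ noise variables to exceed $t/\sqrt2$ in absolute value. When $n^2Q(t)\asymp1$, this has probability tending to zero.

**Example 1.3 (Two tiers).** Split the models into two halves. Let each pair across the halves tie at a prompt of its own and be widely separated elsewhere. This produces $\lfloor n^2/4\rfloor$ independent errors and uses as many prompts.

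We show that Example 1.3 is asymptotically the worst case, and that its effect can be reproduced with only $n^{o(1)}$ prompts.

### 1.2 Major Contributions

- We find the worst-case error of a confidence diagram for every growth rate of the number of prompts (Theorem 4.1). It has a transition at $\log m\asymp\sqrt{\log n}$.
- For the contextual Bradley–Terry–Luce (BTL) model, we show that $\Phi^{-1}\{(1-\alpha)^{4/n^2}\}$ is an asymptotically valid critical value. It needs no resampling and involves neither the bandwidth nor the dimension (Theorem 4.3).
- We bound the resolution of every procedure from below. We also show that, with many independent prompts, calibration by a supremum has actual error tending to zero and loses resolution (Theorem 4.4).

### 1.3 Literature Review

Inference on rankings is usually obtained from simultaneous bounds on score differences (Mogstad et al., 2024). Wang et al. (2024) combine such bounds with the step-down method of Romano and Wolf (2005). Later work treats linear prompt effects (Avelar Menendez et al., 2026), low-rank task effects (Li et al., 2026) and Pareto dominance across several objectives (arXiv:2612.43646). These papers also calibrate by a maximum over all the differences involved. To our knowledge, the worst-case error of a dominance diagram has not been determined before.

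The factor $n^2/4$ has appeared in pairwise equivalence testing (Röhmel, 2011; Caffo et al., 2013). There a positive margin prevents three pairs on the null boundary from forming a triangle. Our problem has no margin, and Example 1.2 is full of triangles. Heiny et al. (2026) study Gaussian maxima indexed by the edges of a complete graph, using a truncation related to ours. Their dependence structure is given, whereas we optimize over all structures that scores can induce.

We use the book theorem of Edwards and of Khadžiivanov and Nikiforov (see Bollobás and Nikiforov, 2005) and the dense Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov (2013). Our expansion of the BTL estimator is in the spirit of Gao et al. (2023).

### 1.4 Paper Organization

Sections 2 and 3 give the model and the method. Section 4 states the results, and Section 5 discusses their numerical size and limits. The appendices contain the proofs.

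### 1.5 Notations

Let $\Phi$ be the standard normal distribution function, $Q=1-\Phi$, and $F=2\Phi-1$. Let $\psi(u)=e^u/(1+e^u)$. For $m\in\{2,3,\dots,\infty\}$ put
$$w=F\big(\log m/\sqrt{\log n}\big),\qquad M=M(n,m)=n^2w/4,$$
so that $M(n,\infty)=n^2/4$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. The positive constants $c,C$ may change between lines. Probabilities of error events are outer probabilities when the domain is uncountable.

## 2 Model and Problem Formulation

### 2.1 Preference scores

Model $i\in[n]$ has score $\theta_i(x)$ at prompt $x$, and $\Omega$ is the working domain. An ordered pair $(i,j)$ is *null* if $\theta_i(x)\le\theta_j(x)$ for some $x\in\Omega$. Such an $x$ is a *witness*. A diagram is a set of ordered pairs, called arrows, and it *covers* if it contains no null pair. Equivalently, the true ranking at every prompt, however ties are broken, is a linear extension of the diagram.

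### 2.2 Pairwise comparisons

Models are compared along an Erdős–Rényi graph with edge probability $p$, and $i\sim j$ denotes adjacency. The prompt space is divided into finitely many bins $b$. An edge $\{i,j\}$ receives $L_{ij}(b)$ comparisons at prompts drawn independently from a distribution on bin $b$. At prompt $x$, model $i$ wins with probability $\psi(\theta_i(x)-\theta_j(x))$.

The win counts are thus independent binomials. We write $\pi_{ij}(b)$ for their success probabilities and $\bar y_{ij}(b)=1-\bar y_{ji}(b)$ for the observed win fractions.

### 2.3 Gaussian model

As Lemma A.3 shows, the problem reduces to observing
$$Y_i(x)=\mu_i(x)+Z_i(x),\qquad i\in[n],\ x\in\Omega .$$
Here $Z_1,\dots,Z_n$ are independent copies of a centred Gaussian process with unit variance and arbitrary correlation $\rho(x,y)$. The prompts are *independent* if $\rho(x,y)=0$ for $x\ne y$. Null pairs are defined from $\mu$. Put
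$$T_{ij}(x)=\frac{Y_i(x)-Y_j(x)}{\sqrt2},\qquad \mathbf H(t)=\{(i,j):T_{ij}(x)>t\text{ for all }x\in\Omega\},$$
and let $\operatorname{err}(\mu,t)$ be the probability that $\mathbf H(t)$ fails to cover.

## 3 Method

### 3.1 Score Estimation

We use a binned kernel likelihood. For $x\in\Omega$, choose weights $\omega_x(b)\ge0$ that sum to one. The estimator $\hat\theta(x)$ solves
$$\sum_{j\sim i}\Big\{\sum_b\omega_x(b)\bar y_{ij}(b)-\psi\big(\hat\theta_i(x)-\hat\theta_j(x)\big)\Big\}=0,\qquad i\in[n].\tag{1}$$
On a connected graph, strict concavity makes a solution unique up to a common shift. Let $L_b$ be the nominal number of comparisons per edge in bin $b$. The effective number $L_x$ is defined by $1/L_x=\sum_b\omega_x(b)^2/L_b$.

### 3.2 Confidence Diagram for Ranking

**Algorithm 1.** *Input:* the data, a level $\alpha\in(0,1)$, and a number $m\ge|\Omega|$. The choice $m=\infty$ is always allowed.

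1. Solve (1). If the graph is disconnected or some solution does not exist, output the empty diagram.
2. With $\hat V_i(x)=\sum_{j\sim i}\psi'(\hat\theta_i(x)-\hat\theta_j(x))$, compute
$$\hat T_{ij}(x)=\frac{\sqrt{L_x}\,\{\hat\theta_i(x)-\hat\theta_j(x)\}}{\{1/\hat V_i(x)+1/\hat V_j(x)\}^{1/2}}.$$
3. Set $t_\alpha=\Phi^{-1}\{(1-\alpha)^{1/M(n,m)}\}$.

*Output:* $\widehat{\mathbf H}=\{(i,j):\hat T_{ij}(x)>t_\alpha\text{ for all }x\in\Omega\}$.

The denominators in Step 2 obey the triangle inequality, so the output is a strict partial order whenever $t_\alpha>0$.

## 4 Theory

Throughout, $n\to\infty$ and $m=m_n\to\infty$.

### 4.1 Assumptions

These assumptions are needed only for Theorem 4.3. Fix $\eta>0$.

**Assumption 4.1 (Bounded scores).** $|\theta_i(x)|\le C$ for all models and prompts.

**Assumption 4.2 (Sample sizes).** $np\ge n^\eta$, $L_b\ge n^\eta$ and $|L_{ij}(b)/L_b-1|\le n^{-\eta}$ for all $i,j,b$.

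**Assumption 4.3 (Locality and undersmoothing).** For all $i,j$ and $x\in\Omega$,
$$\big|\pi_{ij}(b)-\psi(\theta_i(x)-\theta_j(x))\big|\le n^{-\eta}\quad\text{whenever }\omega_x(b)>0,$$
$$\Big|\sum_b\omega_x(b)\pi_{ij}(b)-\psi(\theta_i(x)-\theta_j(x))\Big|\le n^{-\eta}(npL_x)^{-1/2}.$$

For Lipschitz scores and weights supported within distance $h$ of $x$, both left sides are $O(h)$. The second is $O(h^2)$ for $C^2$ scores and weights that reproduce linear functions.

In the *topic design* there are $m$ bins, the scores are constant on each, $\Omega$ has one prompt from each bin, and $\omega_x$ is the indicator of the bin of $x$. Assumption 4.3 then holds automatically.

### 4.2 Worst-Case Error of the Diagram

**Theorem 4.1.** In the Gaussian model the following hold uniformly in $t>0$.

(i) Uniformly over all domains with $|\Omega|\le m\le\infty$, all correlations $\rho$ and all means $\mu$,
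$$\operatorname{err}(\mu,t)\le1-\Phi(t)^{M(n,m)}+o(1).$$

(ii) For $m<\infty$ independent prompts,
$$\sup_\mu\operatorname{err}(\mu,t)=1-\Phi(t)^{M(n,m)}+o(1).$$

*Proof sketch.* If three null pairs form a triangle and each has an appreciable chance of error, their witnesses nearly coincide. By the book theorem, all but $n^2/4$ of these pairs lie in many triangles. Their errors are then driven by $O(n)$ noise variables and are negligible, as in Example 1.2. The factor $w$ appears because an error must be shared fairly evenly between the two models, unless one of only $nm$ variables is implausibly large.

For (ii), we assign one prompt to each induced matching of a nearly complete bipartite graph. This spreads the ties of a typical model over almost as many prompts as possible, on the logarithmic scale. See Appendix A.1 for the full proof. ∎

**Remark 4.2.** If $\log m\ll\sqrt{\log n}$, then $M\sim n^2\log m/\sqrt{8\pi\log n}$. If $\log m\gg\sqrt{\log n}$, then $M\sim n^2/4$. The obvious version of Example 1.3 cuts each tier into $\sqrt m$ blocks and gives each pair of blocks a prompt. For it, the calculation in Appendix A.1 yields only $M(n,\sqrt m)$. Ruzsa–Szemerédi graphs close this gap.

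### 4.3 Validity and Sharpness in the BTL Model

**Theorem 4.3.** Suppose Assumptions 4.1–4.3 hold.

(i) Algorithm 1 satisfies $\liminf_n\mathbb P(\widehat{\mathbf H}\text{ covers})\ge1-\alpha$.

(ii) In the topic design with $m\le n^C$, there are scores with values in $\{-1,0,1\}$ for which $\mathbb P(\widehat{\mathbf H}\text{ covers})\to1-\alpha$.

*Proof.* See Appendix A.2. ∎

Part (ii) holds for every $\alpha$. Hence replacing $M$ by $(1-\varepsilon)M$ destroys validity for every fixed $\varepsilon\in(0,1)$.

### 4.4 Resolution of Confidence Diagrams

In the Gaussian model, a procedure *succeeds at resolution* $\delta$ if it covers and contains every pair with $\min_x\{\mu_i(x)-\mu_j(x)\}/\sqrt2\ge\delta$.

The *supremum diagram* is the Gaussian version of the step-down procedure of Wang et al. (2024). At each step its critical value is the $(1-\alpha)$-quantile of the maximum of $\{Z_i(x)-Z_j(x)\}/\sqrt2$ over all prompts and all ordered pairs not yet reported.

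**Theorem 4.4.** Consider $m$ independent prompts with $\log m/\log n\to\gamma\in[0,\infty)$. Let $\delta=\Delta\sqrt{2\log n}$ for a fixed $\Delta>0$.

(i) If $\Delta>\sqrt2+\sqrt{2+\gamma}$, then $\mathbf H(t_\alpha)$ succeeds with probability at least $1-\alpha-o(1)$, uniformly in $\mu$.

(ii) If $\Delta<\sqrt2+\sqrt{1+\max(1,\gamma)}$, then $\inf_\mu\mathbb P_\mu(\text{success})\to0$ for every procedure.

(iii) The supremum diagram covers with probability tending to one, uniformly in $\mu$. If $\Delta<2\sqrt{2+\gamma}$, it has $\inf_\mu\mathbb P_\mu(\text{success})\to0$.

*Proof.* See Appendix A.3. ∎

The ratio of the thresholds in (i) and (ii) is at most $(\sqrt2+\sqrt3)/(2\sqrt2)<1.113$, and it tends to one as $\gamma\to0$ or $\gamma\to\infty$. The required sample size is proportional to $\Delta^2$. As $\gamma$ grows, the supremum diagram therefore needs nearly four times as many comparisons as $\mathbf H(t_\alpha)$.

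## 5 Numerical Illustration and Limitations

We evaluate the formulas at $n=1000$ and $\alpha=0.05$. These are not simulation results.

| Critical value | $m=10^2$ | $m=10^4$ | $m=\infty$ |
|---|---|---|---|
| Bonferroni over pairs and prompts | 6.11 | 6.81 | $\infty$ |
| Bonferroni over pairs | 5.33 | 5.33 | 5.33 |
| $t_\alpha$ | 5.05 | 5.06 | 5.06 |

The step from the first row to the second is Berger's principle, and it already gives the constant in Theorem 4.4(i). Theorem 4.1 gives the last row and shows that, asymptotically, no further step is possible.

Our remainder terms decay only logarithmically, and bounded $m$ is not covered by the exact formula. For fixed $n$ and $t\to\infty$, Example 1.2 has multiplicity $\binom n2$, so $n^2/4$ is not a finite-sample bound. For small leaderboards the second row is the safe choice. Sharpness is proved for topic designs, and a fixed smoothness class may permit a smaller critical value. We do not close the gap between parts (i) and (ii) of Theorem 4.4.

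## References

Alon, N., Moitra, A. and Sudakov, B. (2013). Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15. arXiv:1111.0253.

Avelar Menendez, A. R., Liu, Y. and Dai, X. (2026). Prompt-dependent ranking of large language models with uncertainty quantification. arXiv:2603.03336.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24.

Bollobás, B. and Nikiforov, V. (2005). Books in graphs. *European J. Combin.* 26.

Caffo, B., Lauzon, C. and Röhmel, J. (2013). Correction to "Easy multiplicity control in equivalence testing using two one-sided tests". *Amer. Statist.* 67.

Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

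Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.

Li, J., Simchi-Levi, D. and Sun, W. W. (2026). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econ. Stud.* 91.

Röhmel, J. (2011). On familywise type I error control for multiplicity in equivalence trials with three or more treatments. *Biom. J.* 53.

Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *J. Amer. Statist. Assoc.* 100.

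*Statistical inference for prompt-dependent Pareto ranking in multi-objective LLM evaluation.* arXiv:2612.43646.

Wang, Z., Han, Y., Fang, E. X., Wang, L. and Lu, J. (2024). Confidence diagram of nonparametric ranking for uncertainty assessment in large language models evaluation. arXiv:2412.05506.

## A Proofs of the Theorems in Section 4

For an ordered pair $e=(i,j)$ write
$$g_e=\frac{\mu_i-\mu_j}{\sqrt2},\qquad D_e=\frac{Z_i-Z_j}{\sqrt2},\qquad S_e=\frac{Z_i+Z_j}{\sqrt2}.$$
The processes $D_e$ and $S_e$ are independent, and each has the law of $Z_1$. Let $d(x,y)=\{2-2\rho(x,y)\}^{1/2}$ be the canonical pseudometric.

We use three elementary facts. First, $Q(u)\asymp e^{-u^2/2}/u$ for $u\ge1$. Second, $Q(u+v)\le e^{-uv}Q(u)$ for $u,v\ge0$. Third, by concavity, $F(uv)\ge uF(v)$ for $u\in(0,1]$ and $v\ge0$.

### A.1 Proof of Theorem 4.1

By passing to subsequences, it suffices to treat $t=t_n$ with $MQ(t)\to\lambda\in[0,\infty]$. Then $\Phi(t)^M\to e^{-\lambda}$. The error is monotone in $t$, so we may assume $0<\lambda<\infty$.

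Since $w\asymp\min(1,\log m/\sqrt{\log n})$, we have $t\sim2\sqrt{\log n}$. Put $s=t/\sqrt2$. From $Q(t)\asymp tQ(s)^2$ we get
$$\{nQ(s)\}^2\asymp\frac1{wt}\asymp\frac1{\min(\log m,\sqrt{\log n})}\longrightarrow0.\tag{2}$$

**Upper bound.** Choose a witness $x_e$ for each null pair $e$. Restricting $\Omega$ to these witnesses can only increase the error, so assume $\Omega$ is finite. The event $\mathcal C_e=\{e\in\mathbf H(t)\}$ depends only on $D_e$ and implies $D_e(x_e)>t$.

Fix $\varepsilon\in(0,1)$. Call a null pair *risky* if $\mathbb P(\mathcal C_e)>\varepsilon Q(t)$. The following lemma is proved in Appendix B.1.

**Lemma A.1 (Clustering of witnesses).** There are a constant $K=K(\varepsilon)$ and sets $\Omega_1,\dots,\Omega_n\subset\Omega$, each of size at most five, with the following property. All but at most $n^2/4$ risky pairs $e=(i,j)$ are *clustered*, meaning that $x_e$ is within distance $K/t$ of both $\Omega_i$ and $\Omega_j$.

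Put $K'=(K^2+2K)/\varepsilon$. Let $\mathcal G_i$ be the event that
$$|Z_i(x)|\le s+\frac{\log m}{s}\ \text{ for all }x\in\Omega,\qquad |Z_i(x)|\le s-\frac{K'}t\ \text{ for all }x\in\Omega_i.$$
The first condition is void if $m=\infty$. By (2),
$$\sum_i\mathbb P(\mathcal G_i^c)\le2nQ(s)+10nQ(s-K'/t)\lesssim nQ(s)\to0.\tag{3}$$

For a null pair $e=(i,j)$, let $\mathcal B_e=\mathcal C_e\cap\mathcal G_i\cap\mathcal G_j$. Put $a=2\log m/t$, and note that $F(a)\sim w$. Since $\max(Z_i,-Z_j)=(D_e+|S_e|)/\sqrt2$, the event $\mathcal B_e$ implies
$$\mathcal A_e=\{D_e(x_e)>t,\ |S_e(x_e)|\le a\}.$$
By the independence of $D_e$ and $S_e$, we have $\mathbb P(\mathcal B_e)\le F(a)\mathbb P(\mathcal C_e)$. This is always at most $F(a)Q(t)$, and it is at most $\varepsilon F(a)Q(t)$ if $e$ is not risky.

The smaller bound also holds for clustered pairs. Write $x=x_e$, and take $y_i\in\Omega_i$ and $y_j\in\Omega_j$ within $K/t$ of $x$. For $k\in\{i,j\}$, write $Z_k(y_k)=\rho(x,y_k)Z_k(x)+\xi_k$. The residuals $\xi_k$ have standard deviation at most $K/t$ and are independent of $(Z_i(x),Z_j(x))$.

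On $\mathcal B_e$ we have $Z_i(x)-Z_j(x)>2s$ and $Z_i(y_i)-Z_j(y_j)\le2s-2K'/t$. Subtracting gives
$$\frac{2K'}t\le\frac{K^2}{2t^2}\big(|Z_i(x)|+|Z_j(x)|\big)+|\xi_i|+|\xi_j|.$$
Given $\mathcal A_e$, the mean of $|Z_i(x)|+|Z_j(x)|$ is at most $\sqrt2(t+1/t+1)\le2t$ for large $n$. So the right side has conditional mean at most $(K^2+2K)/t$. Markov's inequality yields $\mathbb P(\mathcal B_e)\le\varepsilon\mathbb P(\mathcal A_e)=\varepsilon F(a)Q(t)$.

Lemma A.1 now gives
$$\sum_e\mathbb P(\mathcal B_e)\le(\tfrac14+\varepsilon)n^2F(a)Q(t)=(1+4\varepsilon)\lambda+o(1).$$

Each $\mathcal B_e$ is independent of the family of events indexed by pairs disjoint from $e$, and fewer than $4n$ pairs meet $e$. The Lovász local lemma states that if $z_e\in[0,1)$ and $\mathbb P(\mathcal B_e)\le z_e\prod_f(1-z_f)$, with $f$ ranging over the other pairs meeting $e$, then no $\mathcal B_e$ occurs with probability at least $\prod_e(1-z_e)$.

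Since $nQ(t)\to0$, the choice $z_e=(1+\varepsilon)\mathbb P(\mathcal B_e)$ is admissible for large $n$. Together with (3), this gives
$$\operatorname{err}(\mu,t)\le1-e^{-(1+\varepsilon)(1+4\varepsilon)\lambda}+o(1).$$
All bounds are uniform in $\Omega,\rho,\mu$. Letting $\varepsilon\to0$ proves (i).

**Lower bound.** A matching is *induced* if the graph has no other edge between the vertices it covers. The next lemma is a bipartite form of the theorem of Alon, Moitra and Sudakov (2013). Appendix B.2 gives a short version of their argument.

**Lemma A.2 (Dense Ruzsa–Szemerédi graphs).** For every $\varepsilon\in(0,1)$ there is an integer $C_0\ge2$ with the following property. For every sufficiently large power $N$ of $C_0$, some bipartite graph $(U,V,E)$ with $|U|=|V|=N$ and $|E|\ge(1-\varepsilon)N^2$ has its edges partitioned into at most $N^{1+\varepsilon}$ induced matchings.

Take the largest power $N$ of $C_0$ with
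$$\log N\le\min\{(1-\varepsilon)\log m,\ \varepsilon^{-1}\sqrt{\log n}\}.$$
Then $N^{1+\varepsilon}\le m$, so each matching can be given its own prompt. Replace each vertex by a block of $\ell=\lfloor n/(2N)\rfloor\sim n/(2N)$ models. The blocks of $U$ and the leftover models form the upper tier, and the blocks of $V$ form the lower tier.

A block is *exposed* at a prompt if the matching of that prompt covers its vertex. Put $K_0=2s+4\sqrt{\log(nm)}$. Let $\mu$ be any array with
$$\mu_i(x)=0\text{ if $i$ is exposed at $x$, and otherwise }\begin{cases}\mu_i(x)\ge K_0&\text{in the upper tier,}\\ \mu_i(x)\le-K_0&\text{in the lower tier.}\end{cases}\tag{4}$$

Let $uv\in E$, and let $x$ be the prompt of its matching. All pairs from block $u$ to block $v$ are null. Because the matchings are induced and partition $E$, the two blocks are exposed together only at $x$.

With probability tending to one, all $|Z_i(y)|<2\sqrt{\log(nm)}$. These pairs then pass the test at every prompt other than $x$. In that case the event
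$$\mathcal E_{uv}=\Big\{\max_{i\in u}Z_i(x)-\min_{j\in v}Z_j(x)>2s\Big\}$$
produces a false arrow. Different edges use disjoint sets of noise variables, so the events $\mathcal E_{uv}$ are independent.

Put $a'=(1-\varepsilon)\log N/\sqrt{\log n}\le1/\varepsilon$. If $D_{ij}(x)>t$ and $|S_{ij}(x)|\le a'$, then both $Z_i(x)$ and $-Z_j(x)$ exceed $s-a'/\sqrt2$. Splitting $\mathcal E_{uv}$ according to the maximizer $i$ and the minimizer $j$ gives
$$\mathbb P(\mathcal E_{uv})\ge\ell^2Q(t)F(a')\{1-2\ell Q(s-a'/\sqrt2)\}.$$
The last factor tends to one, because (2) gives
$$\ell Q(s-a'/\sqrt2)\lesssim\frac nN\,Q(s)\,e^{ta'/2}=nQ(s)N^{-\varepsilon+o(1)}\to0.$$
By concavity,
$$F(a')\ge\{(1-\varepsilon)^2-o(1)\}\min\{w,F(1/\varepsilon)\}\ge\{(1-\varepsilon)^2-o(1)\}F(1/\varepsilon)\,w.$$
Therefore every $\mu$ satisfying (4) has
$$\operatorname{err}(\mu,t)\ge1-\exp\{-(1-\varepsilon)^3F(1/\varepsilon)\lambda\}-o(1).\tag{5}$$
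Letting $\varepsilon\to0$ and using (i) proves (ii). ∎

### A.2 Proof of Theorem 4.3

The next lemma, proved in Appendix B.3, also removes the unequal variances of the BTL estimates.

**Lemma A.3 (Reduction to the Gaussian model).** Suppose Assumptions 4.1–4.3 hold, and let $\Omega_0\subset\Omega$ be deterministic with $|\Omega_0|\le n^C$. Define
$$v_x(u)=p\sum_{j=1}^n\psi'(u-\theta_j(x)),\qquad\varphi_x(u)=\int_0^u\sqrt{L_xv_x(r)}\,dr,\qquad\mu_i(x)=\varphi_x(\theta_i(x)).$$
The data can be coupled with the Gaussian model on $\Omega_0$ that has these means and correlation $\rho(x,y)=\sqrt{L_xL_y}\sum_b\omega_x(b)\omega_y(b)/L_b$, so that the following holds with probability tending to one. Equation (1) is solvable on $\Omega_0$, and for all $i\ne j$, $x\in\Omega_0$ and $t\in[1,\log n]$,
$$T_{ij}(x)>t+n^{-c}\ \Longrightarrow\ \hat T_{ij}(x)>t\ \Longrightarrow\ T_{ij}(x)>t-n^{-c}.$$

Note that $MQ(t_\alpha\pm n^{-c})\to-\log(1-\alpha)$.

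For (i), let $\Omega_0$ consist of one witness for each null pair, so $|\Omega_0|\le\min(m,n^2)$. Since $\varphi_x$ is strictly increasing, these pairs are null for $\mu$ on $\Omega_0$. The probability of noncoverage is thus at most $\operatorname{err}(\mu,t_\alpha-n^{-c})+o(1)$. By Theorem 4.1(i), this is at most $\alpha+o(1)$.

For (ii), take $\Omega_0=\Omega$. The prompts are then independent. In the construction of Appendix A.1, give exposed models score $0$, and give the others score $1$ or $-1$ according to their tier. Since $\varphi_x(0)=0$ and $|\varphi_x(\pm1)|\asymp\sqrt{npL_x}\ge n^\eta$, condition (4) holds. Apply (5) at $t_\alpha+n^{-c}$, let $\varepsilon\to0$ sufficiently slowly with $n$, and combine with (i). ∎

### A.3 Proof of Theorem 4.4

**(i)** We have $t_\alpha\sim2\sqrt{\log n}$. By a union bound, all $|D_e(x)|$ are at most $(\sqrt{2+\gamma}+o(1))\sqrt{2\log n}$ with probability tending to one. Hence every pair with gap at least $\delta$ is reported. Coverage follows from Theorem 4.1.

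**(ii)** It suffices to give a prior under which the best success probability tends to zero.

*Case $\gamma\le1$.* Here $\Delta^2<8$. Split the models into halves $A$ and $B$, with means $a=\delta/\sqrt2$ and $-a$. At the first prompt, change each mean to zero independently with probability $1/2$.

Call a model *ambiguous* if its observation there is within $1/a$ of the midpoint of its two possible means. Both means then have posterior probability at least $1/4$. Each model is ambiguous independently with probability $n^{-\Delta^2/8+o(1)}$. So we can form $k$ disjoint pairs of ambiguous models in $A\times B$, where $k\to\infty$ in probability.

Under the posterior these pairs are independent. Each is null with probability at least $1/16$, and each has gap $\delta$ at every prompt with probability at least $1/16$. Any output therefore succeeds with posterior probability at most $(15/16)^k$.

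*Case $\gamma>1$.* Fix a small $\varepsilon>0$ and apply Lemma A.2 with $n/(2C_0)<N\le n/2$, using one model for each vertex. Give each matching its own $r=\lfloor m/n^{1+\varepsilon}\rfloor$ prompts. Put
$$\delta_1^2=2(2-\varepsilon)\log n,\qquad\delta_0^2=\delta_1^2+2\log r,\qquad\delta'=\delta_0+\delta_1.$$
Since $\delta_0^2\sim2(1+\gamma-2\varepsilon)\log n$, we have $\delta'\ge\delta$ for small $\varepsilon$ and large $n$.

The default means are $\sqrt2\delta'$ on $U$, $-\sqrt2\delta'$ on $V$, and zero for unused models. At the $r$ prompts of its matching, the ends of an edge $uv$ have means $\pm\delta'/\sqrt2$ instead. Independently for each edge, with probability $1/2$, we set both means to zero at one of these prompts, chosen uniformly.

An altered edge is null. An unaltered edge has gap at least $\delta'$ everywhere, because the matchings are induced. The edges are independent under the posterior, so any procedure succeeds with probability at most $(1-\beta/2)^{|E|}$. Here $\beta=\mathbb E\min(1,\mathrm{LR})$, where
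$$\mathrm{LR}=\frac1r\sum_{x=1}^r\exp(\delta'W_x-\delta'^2/2)$$
is the likelihood ratio for one edge, and the variables $W_x=\delta'-T_{uv}(x)$ are independent standard normals under the unaltered law.

If $\max_xW_x\ge\delta_0$, then $\mathrm{LR}\ge1$. Thus $\beta\ge1-\Phi(\delta_0)^r=n^{-2+\varepsilon+o(1)}$. As $|E|\asymp n^2$, the success probability tends to zero.

**(iii)** For halves $A,B$ and a single prompt $x$, independence of the halves gives
$$\mathbb P\Big(\max_{e\in A\times B}D_e(x)>u\Big)\gtrsim\min\{1,nQ(u/\sqrt2)\}^2.\tag{6}$$
As long as the critical values are positive, the unreported pairs include an orientation of every pair. By the symmetry $Z\mapsto-Z$, their maximum at one prompt exceeds $u$ with at least half the probability in (6).

At the step-down quantile $u$, this probability is $O(1/m)$, since the prompts are independent. Hence $nQ(u/\sqrt2)\le Cm^{-1/2}$. Let $u_0$ give equality, so that $u_0^2\sim2(2+\gamma)\log n$. By induction every critical value is at least $u_0$, and the output lies in $\mathbf H(u_0)$. Moreover,
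$$MQ(u_0)\lesssim wu_0/m\lesssim(\log m)/m\to0.$$
Theorem 4.1(i) gives the first claim.

For the second, take means $\pm\delta/\sqrt2$ on $A$ and $B$ at all prompts. Fix $\varepsilon\in(0,1)$. At $u=(1-\varepsilon)u_0$, the right side of (6) multiplied by $m$ tends to infinity. By symmetry, with probability tending to one, some pair $e\in A\times B$ has $T_e(x)<\delta-(1-\varepsilon)u_0$ at some prompt. This is below $u_0$ for small $\varepsilon$, so the pair is missed. ∎

## B Proofs of the Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Choose $R>0$ with $e^{-R}+Q(R)\le\varepsilon$, and put $\kappa=R+R^2$. We first show that every risky pair satisfies
$$g_e(y)\ge\frac t4\,d(x_e,y)^2-\frac\kappa t\qquad\text{for all }y\in\Omega.\tag{7}$$
Abbreviate $\rho=\rho(x_e,y)$ and $d=d(x_e,y)$. Write $D_e(y)=\rho D_e(x_e)+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $D_e(x_e)$.

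Given $D_e(x_e)>t$, the event $\{D_e(x_e)\le t+R/t,\ \xi\le R\}$ has probability at least $1-\varepsilon$, while $\mathcal C_e$ has probability greater than $\varepsilon$. So the two events intersect. On the intersection,
$$t-g_e(y)<D_e(y)\le\rho t+R/t+Rd.$$
Now (7) follows from $1-\rho=d^2/2$ and $Rd\le td^2/4+R^2/t$.

Put $r=4\sqrt\kappa/t$ and $K=8\sqrt\kappa$. Suppose the risky pairs contain a directed cycle of length two or three, and let $e$ belong to it. The gaps sum to zero around the cycle, so (7) gives $d(x_e,y)\le\sqrt{12\kappa}/t\le r$ for every $y$. With all $\Omega_i=\{x_e\}$, every risky pair is clustered.

Otherwise the risky pairs orient a simple graph $\Gamma$ in which every triangle has the form $(i,k),(k,j),(i,j)$. For such a triangle, (7) gives
$$0\ge g_{ij}(x_{ij})=g_{ik}(x_{ij})+g_{kj}(x_{ij})\ge\frac t4\big\{d(x_{ik},x_{ij})^2+d(x_{kj},x_{ij})^2\big\}-\frac{2\kappa}t.$$
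Hence the three witnesses are within distance $r$ of one another.

Call $x$ *popular* for $i$ if at least $n/6$ edges of $\Gamma$ at $i$ have their witness within $r$ of $x$. Let $\Omega_i$ be a maximal set of points popular for $i$ with mutual distances greater than $2r$. Its points account for disjoint sets of edges at $i$, and there are fewer than $n$ such edges. So $|\Omega_i|\le5$. By maximality, every point popular for $i$ is within $2r=K/t$ of $\Omega_i$.

If an edge lies in at least $n/6$ triangles, its witness is popular for both ends, so it is clustered. The unclustered edges therefore form a graph in which every edge lies in fewer than $n/6$ triangles. The book theorem states that every graph with $n$ vertices and more than $n^2/4$ edges has an edge in at least $n/6$ triangles (Bollobás and Nikiforov, 2005). So at most $n^2/4$ edges are unclustered. ∎

### B.2 Proof of Lemma A.2

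Choose $C_0$ with $C_0^\varepsilon>2$, and let $U$ and $V$ be copies of $[C_0]^k$. Let $\nu$ be the mean of $\|u-v\|^2$ for independent uniform $u,v$. Join $u$ to $v$ when $\big|\|u-v\|^2-\nu\big|\le k^{2/3}$. By Chebyshev's inequality, the edge density tends to one as $k\to\infty$.

At most $(kC_0+1)^{2k^{2/3}}=e^{o(k)}$ points of $U$ lie within squared distance $2k^{2/3}$ of a given point. So $U$ has a greedy colouring $\chi$ with $e^{o(k)}$ colours in which distinct points this close get different colours. Label the edge $uv$ by $(u+v,\chi(u))$. For large $k$ there are at most $(2C_0)^ke^{o(k)}\le N^{1+\varepsilon}$ labels.

Suppose $uv$ and $u'v'$ share a label and $uv'$ is an edge. Since $u+v=u'+v'$, the parallelogram law gives
$$\|u-u'\|^2=\tfrac12\|u-v\|^2+\tfrac12\|u'-v'\|^2-\|u-v'\|^2\le2k^{2/3}.$$
Thus $u=u'$ and $v=v'$. Each label class is therefore an induced matching. ∎

### B.3 Proof of Lemma A.3

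We suppress $x$ where possible and put $\sigma=(npL_x)^{-1/2}\le n^{-\eta}$. Each probabilistic bound below that involves $x$ can be made to fail with probability less than any fixed power of $1/n$. All bounds therefore hold simultaneously over models and $x\in\Omega_0$.

**Step 1: the graph.** Let $W_{ij}=\psi'(\theta_i-\theta_j)\mathbf 1\{i\sim j\}$, $V_i=\sum_jW_{ij}$ and $V=\operatorname{diag}(V_i)$. With probability tending to one, the following hold:

- all degrees lie in $[np/2,2np]$, by Chernoff's bound;
- $V_i=(1+O(n^{-c}))v_x(\theta_i)$, by Bernstein's inequality;
- the second smallest eigenvalue of the graph Laplacian is at least $np/2$ (Chen et al., 2019, Lemma 10).

Condition on such a graph. The nonzero $W_{ij}$ lie between positive constants. So $B=V^{-1/2}WV^{-1/2}$ has the simple eigenvalue $1$, with eigenvector $V^{1/2}\mathbf 1$, and its other eigenvalues lie in $[-1,1-c]$. Its rows have Euclidean norm $O((np)^{-1/2})$.

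Put $G=V^{-1/2}(I-B)^+V^{-1/2}$, where $+$ denotes the pseudoinverse. For $z\perp\mathbf 1$ we have $(V-W)Gz=z$ and
$$Gz=\tfrac12\sum_{k\ge0}\{(I+V^{-1}W)/2\}^kV^{-1}z.$$
The matrix in braces is stochastic. Together with the spectral gap, this bounds the sup norm of the $k$th term by $C\min\{1,\sqrt n(1-c)^k\}\|z\|_\infty/(np)$. Hence
$$\|Gz\|_\infty\lesssim\frac{\log n}{np}\|z\|_\infty\qquad\text{for }z\perp\mathbf 1.\tag{8}$$
Also, $(I-B)^+-I=f(B)$ with $|f(u)|\le C|u|$ on the spectrum of $B$. Thus $f(B)^2\preceq C^2B^2$, and the rows of $G-V^{-1}$ have norm $O((np)^{-3/2})$.

**Step 2: Gaussian coupling.** By Komlós et al. (1975, Theorem 3), a binomial $X$ with parameters $L,\pi$ can be coupled with a standard normal $\xi$ so that, with universal constants,
$$\mathbb P\big(|X-L\pi-\sqrt{L\pi(1-\pi)}\,\xi|>C\log L+u\big)\le Ce^{-cu}\qquad\text{for }u\ge0.$$
Apply this independently to each edge and bin. Then
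$$\bar y_{ij}(b)-\pi_{ij}(b)=\xi_{ij}(b)+e_{ij}(b),$$
where both terms are centred and antisymmetric in $(i,j)$. The first is Gaussian with variance $\pi_{ij}(b)(1-\pi_{ij}(b))/L_{ij}(b)$. The second has subexponential norm $O(n^{-c}L_b^{-1/2})$.

Let $z$ be the left side of (1) evaluated at $\theta(x)$. Put $U_i(b)=\sum_{j\sim i}\xi_{ij}(b)$ and $z^0=\sum_b\omega_x(b)U(b)$. Both $z$ and $z^0$ are orthogonal to $\mathbf 1$. Bernstein's inequality and Assumption 4.3 give $\|z-z^0\|_\infty\lesssim n^{-c}np\,\sigma$.

The covariance of $z^0$ is a weighted Laplacian of operator norm $O(np/L_x)$. So each coordinate of $(G-V^{-1})z^0$ has standard deviation $O((np)^{-1/2}\sigma)$. With (8), we obtain
$$\|Gz-V^{-1}z^0\|_\infty\lesssim n^{-c}\sigma.\tag{9}$$

Let $\tau_i(b)^2=\operatorname{Var}U_i(b)$. The correlation matrix of $U(b)$ is $I-B_b$, where $B_b$ is a normalized weighted adjacency matrix. Its spectrum lies in $[-1,1]$, and its rows have norm $O((np)^{-1/2})$. On an extended probability space, write
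$$\big(U_i(b)/\tau_i(b)\big)_{i\in[n]}=(I-B_b)^{1/2}\zeta(b),$$
with independent standard Gaussian vectors $\zeta(b)$. On the excluded graphs, define these vectors independently of the data.

Since $|\sqrt{1-u}-1|\le|u|$ on $[-1,1]$, the variable $U_i(b)/\tau_i(b)-\zeta_i(b)$ has standard deviation $O((np)^{-1/2})$. Moreover, Assumptions 4.2 and 4.3 give $\tau_i(b)^2=(1+O(n^{-c}))V_i/L_b$ whenever $\omega_x(b)>0$. Define
$$Z_i(x)=\sqrt{L_x}\sum_b\omega_x(b)L_b^{-1/2}\zeta_i(b).$$
These processes are independent, with unit variance and the stated correlation. Summing variances over bins shows that the centred Gaussian variable $z_i^0-\sqrt{V_i/L_x}\,Z_i(x)$ has standard deviation $O(n^{-c}np\,\sigma)$. By (9),
$$(Gz)_i=\frac{Z_i(x)}{\sqrt{L_xV_i}}+O(n^{-c}\sigma),\qquad\|Gz\|_\infty\lesssim\sigma\sqrt{\log n}.\tag{10}$$

**Step 3: the likelihood equation.** For $h=\hat\theta-\theta$, equation (1) reads $z=(V-W)h+\mathcal R(h)$. The Taylor remainder satisfies $\mathcal R(h)\perp\mathbf 1$ and $\|\mathcal R(h)\|_\infty\lesssim np\|h\|_\infty^2$.

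On the cube $\|h\|_\infty\le\sigma\log n$, (8) gives $\|G\mathcal R(h)\|_\infty\lesssim\sigma^2\log^3n\lesssim n^{-c}\sigma$. So $h\mapsto Gz-G\mathcal R(h)$ maps the cube into itself. By Brouwer's theorem it has a fixed point, which solves (1) and satisfies the expansion (10). The statistics $\hat T_{ij}$ are invariant under a common shift, so we may use this solution.

**Step 4: stabilizing the variance.** The function $\log v_x$ is $1$-Lipschitz, and $v_x\asymp np$ on bounded intervals. Steps 1 and 3 therefore give
$$\varphi_x(\hat\theta_i)=\mu_i(x)+Z_i(x)+O(n^{-c}),\qquad\hat V_i=(1+O(n^{-c}))v_x(\hat\theta_i).$$
Put $\tilde T_{ij}=\{\varphi_x(\hat\theta_i)-\varphi_x(\hat\theta_j)\}/\sqrt2$, so that $\tilde T_{ij}=T_{ij}+O(n^{-c})$. By the mean value theorem,
$$\tilde T_{ij}=\hat T_{ij}\exp\{O(n^{-c}+|\hat\theta_i-\hat\theta_j|)\}.$$
Both statistics have the same sign, and both have absolute value of order $|\hat\theta_i-\hat\theta_j|/\sigma$. If either is at most $2\log n$ in absolute value, then $|\hat\theta_i-\hat\theta_j|\lesssim\sigma\log n$, and they differ by $O(n^{-c})$. Otherwise both lie on the same side of every threshold in $[0,2\log n]$. Decreasing $c$ if necessary gives the stated implications. ∎
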